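# Asymptotic Properties of Circular Local Linear Regression for Kernels with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sine local linear regression under a positive, continuously differentiable design density. The kernels are symmetric and non-negative, with height of the same order as their squared integral, and their tails are unrestricted. Under mild growth conditions on the kernels, we obtain an asymptotic equivalent of the weighted conditional mean integrated squared error for every square-integrable regression function. We also give a necessary and sufficient condition for the bias to split into a smoothing parameter and a fixed operator. This operator is in general non-local and depends on the design, which corrects the known formula for the wrapped Cauchy (WC) kernel. Within our growth conditions, the von Mises (VM) kernel attains the rate $n^{-4/5}$ exactly on the Sobolev space of order two, and the WC kernel attains $n^{-2/3}$ exactly on that of order one. Finally, we prove that there are smooth designs and non-constant regression functions for which the WC kernel attains $n^{-4/5}$, and others for which a convolution of the two kernels attains $n^{-8/9}$.

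## 1 Introduction

Let $(Y_1,\Theta_1),\dots,(Y_n,\Theta_n)$ be independent copies of a real response and an angle in $[-\pi,\pi)$, related by

$$Y_i=m(\Theta_i)+v^{1/2}(\Theta_i)\varepsilon_i .$$

Given $\Theta_i$, the error $\varepsilon_i$ has mean zero and variance one. All functions of an angle are $2\pi$-periodic. Throughout, the density $f$ of $\Theta_i$ is positive and continuously differentiable, $\mathrm EY_i^2<\infty$, and $V:=\int v(\theta)d\theta>0$.

The sine local linear regression (S-LLR) $\hat m(\theta)$ of Di Marzio, Panzera and Taylor [4] is the intercept obtained by minimizing

$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1\sin(\Theta_i-\theta)\}^2K_n(\Theta_i-\theta).$$

They approximate its conditional bias by

$$\eta_2(K_n)\,m''(\theta)/2,\qquad \eta_2(K_n):=\int\sin^2u\,K_n(u)du. \tag{1}$$

From (1), Tsuruta and Sagae [13] obtained the rates $n^{-4/5}$ for the VM kernel and $n^{-2/3}$ for the WC kernel in weighted conditional mean integrated squared error (MISE), assuming $m\in C^2$. They also gave normal limits, centred at $m$ in the undersmoothed case. They left open the problem of finding general conditions under which the smoothing parameter separates from a constant part.

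Related regression theory on spheres [5, 8] uses rapidly decaying kernels, and the recent work [9] uses Nadaraya–Watson estimators with spectral kernels. Heavy tails are better understood in density estimation. There, Ameijeiras-Alonso [1] observed that the analogue of (1) needs a tail condition which the WC kernel violates. Tenreiro [12] found the correct MISE for that kernel, and Klar, Milošević and Obradović [10] found it for the Fejér kernel. These are the closest results that we know. They rely on the bias being a convolution. For S-LLR this fails unless the design is uniform, and the random weights must be controlled as well.

In section 2 we derive the normal limit and the MISE with no tail condition, and we solve the separation problem for the bias. We need a bound on the height of the kernel and, for the MISE, a growth condition that is stronger than that of [13] by a logarithm, with polynomially bounded variation.

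In sections 3 and 4 we determine all regression functions for which the VM and WC kernels attain the rates of [13]. We also replace the WC bias, MISE and optimal parameter in Theorem 5 of [13], which are incorrect.

In section 5 we show that both rates can be exceeded for special pairs $(f,m)$ with $m$ non-constant. In section 6 we evaluate the cost of tuning the WC kernel by (1).

## 2 Sine local linear regression with general kernels

Integrals without limits are over the circle. We write $\|g\|^2=\int g^2$, $\|g\|_f^2=\int g^2f$ and $\Delta_ug(\theta)=g(\theta+u)-g(\theta)$. The periodic $L^2$ Sobolev space of order $s$ is $\mathcal H^s$. The positive constants $c,C$ may change from line to line. Put

$$\gamma_{j,n}=\int\cos(ju)K_n(u)du,\qquad \lambda_n=1-\gamma_{1,n},\qquad R_n=\int K_n^2 .$$

**Definition 1.** *A kernel sequence is a sequence of symmetric probability densities $K_n$ such that*

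*(a) $\lambda_n\to0$;*

*(b) $\sup K_n\le CR_n$.*

Condition (a) says that $K_n$ concentrates at zero. Since $1-\gamma_{j,n}\le j^2\lambda_n$, Parseval's formula gives

$$R_n\ge c\lambda_n^{-1/2}. \tag{2}$$

Condition (b) holds for the VM, WC, Fejér, wrapped stable and Epanechnikov kernels. All kernels below form kernel sequences. Define

$$s_j(\theta)=\int K_n(u)\sin^ju\,f(\theta+u)du,\qquad q_j(\theta)=\int K_n(u)\sin^ju\,\Delta_um(\theta)f(\theta+u)du,$$

$$b_n=\frac{s_2q_0-s_1q_1}{s_0s_2-s_1^2}.$$

Thus $m+b_n$ is the intercept of the population version of the least squares problem. Let $\boldsymbol\Theta_n=(\Theta_1,\dots,\Theta_n)$.

**Theorem 1.** *Assume that $R_n/n\to0$ and that $m$ and $v$ are continuous. Then, for each $\theta$,*

$$\mathrm{Bias}[\hat m(\theta)|\boldsymbol\Theta_n]=b_n(\theta)+o_p\big(\sqrt{R_n/n}\big),\qquad \mathrm{Var}[\hat m(\theta)|\boldsymbol\Theta_n]=\frac{R_n}{n}\Big\{\frac{v(\theta)}{f(\theta)}+o_p(1)\Big\}.$$

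*If also $\sup_\vartheta \mathrm E[\varepsilon_1^21_{\{|\varepsilon_1|>x\}}|\Theta_1=\vartheta]\to0$ as $x\to\infty$, then*

$$\sqrt{n/R_n}\,\{\hat m(\theta)-m(\theta)-b_n(\theta)\}\xrightarrow{d}\mathrm N(0,v(\theta)/f(\theta)).$$

The last assumption is automatic when $\varepsilon_1$ is independent of $\Theta_1$. Next, let $\mathrm{MISE}=\mathrm E[\|\hat m-m\|_f^2\,|\,\boldsymbol\Theta_n]$.

**Theorem 2.** *Assume that*

$$R_n\log n/n\to0,\quad\text{and the total variation of }K_n\text{ is }O(n^A)\text{ for some }A>0. \tag{3}$$

*Then, with probability tending to one, $\hat m$ is defined on the whole circle. For every $m\in L^2$ and $v\in L^1$,*

$$\mathrm{MISE}=\{1+o_p(1)\}\Big(\|b_n\|_f^2+\frac{R_nV}{n}\Big).$$

Appendix A proves both theorems.

Neither (b) nor the logarithm can simply be deleted. Mix a VM kernel having $R_n\asymp n^{1/5}$ with the uniform density on $[-n^{-2},n^{-2}]$, giving the latter weight $n^{-3/4}$. Then $R_n\asymp n^{1/2}$, while $\hat m(\theta)$ is unchanged with probability tending to one. Also, the largest gap in the design has order $\log n/n$. A rectangular kernel with $R_n\log n/n\to\infty$ therefore leaves $\hat m$ undefined on an arc.

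It remains to describe $b_n$. As in the proof of the Lévy–Khintchine formula [7], we introduce a probability measure and its exponents:

$$\mu_n(du)=\frac{(1-\cos u)K_n(u)du}{\lambda_n},\qquad \psi_{j,n}=\frac{1-\gamma_{j,n}}{\lambda_n}=\int\frac{1-\cos ju}{1-\cos u}\,\mu_n(du).$$

For a symmetric probability measure $\mu$ on the circle, put

$$\nu[\phi]=\int\frac{\phi(u)+\phi(-u)}{2(1-\cos u)}\,\mu(du),$$

with the integrand extended to $u=0$ by continuity. For $m\in C^2$, define

$$S_j(\theta)=\nu[\sin^ju\,f(\theta+u)]\quad(j=1,2),\qquad Q_j(\theta)=\nu[\sin^ju\,\Delta_um(\theta)f(\theta+u)]\quad(j=0,1),$$

$$B_\mu m=\frac1f\Big(Q_0-\frac{S_1Q_1}{S_2}\Big). \tag{4}$$

We have $S_2>0$ unless $\mu$ is the point mass $\delta_\pi$. In that case the last fraction is read as zero.

**Theorem 3.** *The following conditions are equivalent.*

*i) There are numbers $c_n>0$ such that $b_n/c_n$ converges uniformly for every design density and every $m\in C^2$, and the limits are not all zero.*

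*ii) For every $j$, the limit $\psi_j=\lim_n\psi_{j,n}$ exists.*

*iii) The measures $\mu_n$ converge weakly to some $\mu$.*

*In that case $b_n/\lambda_n\to B_\mu m$ uniformly for $m\in C^2$. Every kernel sequence has a subsequence satisfying these conditions, and every symmetric probability measure occurs as $\mu$.*

*For any fixed design, $b_n=\eta_2(K_n)\{m''/2+o(1)\}$ holds for all $m\in C^2$ if and only if $\psi_{2,n}\to4$.*

For convolution operators, the condition $\psi_{2,n}\to4$ is Korovkin's, and ii) is the usual hypothesis of saturation theory [2]. The next theorem carries saturation theory over to S-LLR. Let $\Psi$ be the Fourier multiplier with symbol $\psi_j$, and give $\mathcal D_\mu=\{m\in L^2:\Psi m\in L^2\}$ the norm $\|m\|+\|\Psi m\|$.

**Theorem 4.** *Assume that $\mu_n\to\mu$ weakly.*

*i) If $m\in L^2\setminus\mathcal D_\mu$, then $\|b_n\|_f\sim\|K_n*m-m\|_f$ and $\|b_n\|_f/\lambda_n\to\infty$.*

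*ii) $B_\mu$ extends to a bounded operator from $\mathcal D_\mu$ to $L^2$. We have $b_n/\lambda_n\to B_\mu m$ in $L^2$ for all $m\in\mathcal H^2$. This holds for all $m\in\mathcal D_\mu$ if $\psi_{j,n}\le C(1+\psi_j)$ for all $j,n$.*

*iii) If $\psi_j\to\infty$, then the null space of $B_\mu$ is finite-dimensional.*

Appendix B proves Theorems 3 and 4. Substituting them into Theorems 1 and 2 gives the optimal smoothing.

**Corollary 1.** *Assume (3), $\mu_n\to\mu$ and $R_n\sim c_K\lambda_n^{-1/\alpha}$ with $c_K,\alpha>0$. Let $m\in\mathcal H^2$ and $B_\mu m\ne0$. Then*

$$\mathrm{MISE}=\{1+o_p(1)\}\Big(\lambda_n^2\|B_\mu m\|_f^2+\frac{c_KV}{n\lambda_n^{1/\alpha}}\Big).$$

*The expression in parentheses is minimized at*

$$\lambda_*=\Big(\frac{c_KV}{2\alpha n\|B_\mu m\|_f^2}\Big)^{\alpha/(2\alpha+1)},$$

*where it equals $(2\alpha+1)\lambda_*^2\|B_\mu m\|_f^2\asymp n^{-2\alpha/(2\alpha+1)}$. If $\lambda_n\sim\lambda_*$, $m\in C^2$ and all assumptions of Theorem 1 hold, then*

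$$\sqrt{n/R_n}\,\{\hat m(\theta)-m(\theta)\}\xrightarrow{d}\mathrm N\Big(\sqrt{\frac V{2\alpha}}\,\frac{B_\mu m(\theta)}{\|B_\mu m\|_f},\ \frac{v(\theta)}{f(\theta)}\Big).$$

By (2), $\alpha\le2$. Each $\alpha\in(0,2]$ occurs for the wrapped stable kernel $\gamma_j=e^{-t|j|^\alpha}$, which has $\psi_j=|j|^\alpha$ and $c_K=2^{-1/\alpha}\Gamma(1+1/\alpha)/\pi$.

## 3 Properties for the von Mises kernel

The VM kernel is the density proportional to $\exp(\kappa\cos u)$. Laplace's method gives the following standard facts.

**Lemma 1.** *As $\kappa\to\infty$,*

$$\int u^2K_n=\kappa^{-1}+O(\kappa^{-2}),\quad \int u^4K_n=O(\kappa^{-2}),\quad R_n\sim\frac{\kappa^{1/2}}{2\pi^{1/2}},\quad \sup K_n\sim\sqrt2R_n .$$

Hence $\lambda_n\sim1/(2\kappa)$, $\psi_{j,n}\le\psi_j=j^2$, $\mu=\delta_0$, $\mathcal D_\mu=\mathcal H^2$ and $B_\mu m=m''$. A unimodal kernel has total variation at most $2\sup K_n$, so only the first part of (3) needs to be assumed.

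**Theorem 5.** *Consider sequences with $\kappa\to\infty$ and $\kappa^{1/2}\log n/n\to0$. For $m\in\mathcal H^2$,*

$$\mathrm{MISE}=\{1+o_p(1)\}\Big(\frac{\|m''\|_f^2}{4\kappa^2}+\frac{\kappa^{1/2}V}{2\pi^{1/2}n}\Big).$$

*For $m\in L^2$, some such sequence gives $\mathrm{MISE}=O_p(n^{-4/5})$ if and only if $m\in\mathcal H^2$.*

*Proof.* The expansion follows from Theorems 2 and 4 ii), noting that $b_n=0$ for constant $m$. The choice $\kappa=n^{2/5}$ gives the rate. Conversely, the rate and Theorem 2 force $R_n=O(n^{1/5})$ and $\|b_n\|_f=O(n^{-2/5})$. By (2), $\|b_n\|_f=O(\lambda_n)$, so $m\in\mathcal H^2$ by Theorem 4 i). □

Thus the VM formula of [13] is correct, and it holds whenever its rate can be attained.

## 4 Properties for the wrapped Cauchy kernel

The WC kernel is $(1-\rho^2)/\{2\pi(1+\rho^2-2\rho\cos u)\}$, with coefficients $\rho^{|j|}$. Put $h=1-\rho^2$. Summing geometric series gives the next lemma.

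**Lemma 2.** *As $h\to0$, we have $\lambda_n\sim h/2$, $R_n\sim1/(\pi h)$, $\sup K_n\sim2R_n$ and $\psi_{j,n}\le\psi_j=|j|$. Hence $\mu$ is the uniform distribution and $\mathcal D_\mu=\mathcal H^1$.*

Let $H$ be the circular Hilbert transform, with symbol $-i\,\mathrm{sgn}\,j$. Let $\Lambda=\partial_\theta H$, with symbol $|j|$. Put

$$D(\theta)=\frac1{2\pi}\int(1+\cos u)f(\theta+u)du,$$

$$Bm=-\frac1f\Big[\Lambda(mf)-m\Lambda f+\frac{Hf}{D}\{H(mf)-mHf\}\Big]. \tag{5}$$

**Theorem 6.** *Consider sequences with $h\to0$ and $nh/\log n\to\infty$.*

*i) For $m\in\mathcal H^1$,*

$$\mathrm{MISE}=\frac{h^2}{4}\|Bm\|_f^2+\frac{V}{\pi nh}+o_p\Big(h^2+\frac1{nh}\Big).$$

*If $Bm\neq0$, the leading part has minimizer and minimum*

$$h_*=\Big(\frac{2V}{\pi n\|Bm\|_f^2}\Big)^{1/3},\qquad 3\Big(\frac{V\|Bm\|_f}{4\pi n}\Big)^{2/3}.$$

*ii) For $m\in L^2$, some such sequence gives $\mathrm{MISE}=O_p(n^{-2/3})$ if and only if $m\in\mathcal H^1$.*

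*iii) The null space of $B$ in $\mathcal H^1$ is finite-dimensional. It consists of the constants if $f\in C^\infty$ and $|Hf|\le D$.*

*Proof.* For $g\in\mathcal H^1$, we have $(K_n*g-g)/\lambda_n\to-\Lambda g$ in $L^2$. The operator $g\mapsto\lambda_n^{-1}\int K_n(u)\sin u\,g(\cdot+u)du$ has symbol $i\,\mathrm{sgn}(j)\rho^{|j|-1}(1+\rho)/2$, so it converges strongly to $-H$. Apply these facts to $f$ and $mf$, and note that $S_2=D$. This identifies (4) with (5) on $C^2$, and by continuity on $\mathcal H^1$. Theorems 2 and 4 ii) give i) and the sufficiency in ii).

Conversely, the rate forces $h\ge cn^{-1/3}$ and $\|b_n\|_f=O(n^{-1/3})=O(\lambda_n)$. Theorem 4 i) then gives $m\in\mathcal H^1$.

The first claim in iii) is Theorem 4 iii). If $f$ is smooth and $Bm=0$, then (5) shows that $m\in\mathcal H^s$ implies $m\in\mathcal H^{s+1}$, so $m$ is smooth. At a maximum point $\theta$ of $m$, (4) becomes

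$$0=\int\Delta_um(\theta)\Big\{1+\frac{Hf(\theta)}{D(\theta)}\sin u\Big\}\frac{f(\theta+u)}{1-\cos u}\,du .$$

The first factor is non-positive and the others are positive almost everywhere. Hence $m$ is constant. □

Theorems 1 and 3 now give a normal limit that covers the optimal parameter.

**Theorem 7.** *Let $m\in C^2$, and let $v$ and the errors satisfy the assumptions of Theorem 1. If $nh\to\infty$ and $h=O(n^{-1/3})$, then*

$$(nh)^{1/2}\Big\{\hat m(\theta)-m(\theta)-\frac h2Bm(\theta)\Big\}\xrightarrow{d}\mathrm N\big(0,v(\theta)/\{\pi f(\theta)\}\big).$$

Under the uniform design, $B=-\Lambda$ and $\|Bm\|_f=\|m'\|_f$, in agreement with the density result of [12]. For example, the leading bias for $m=\cos\theta$ is $-(h/2)\cos\theta$, whereas (1) gives $-(h/4)\cos\theta$. Since $\psi_2=2$, Theorem 3 shows that there is no design under which (1) is valid for all $m\in C^2$.

## 5 Properties for the convolution of the two kernels

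Under the uniform design, no kernel sequence satisfying (3) improves on $n^{-4/5}$ for a non-constant $m$. In that case $b_n=K_n*m-m$, so $\|b_n\|\ge c(1-\gamma_{j,n})$ for some fixed $j\geq1$. By (b), the set $\{|\sin(ju/2)|<c/R_n\}$ carries at most half the mass of $K_n$ when $c$ is small. Hence $\|b_n\|\ge cR_n^{-2}$, and Theorem 2 gives the claim.

Other designs behave differently, because the null space in Theorem 4 iii) can contain non-constant functions. Let $K_{t,\tau}$ be the convolution of the WC kernel with $\rho=e^{-t}$ and the VM kernel with $\kappa=1/(2\tau t)$. Let $K_{t,0}$ be the WC kernel itself.

**Theorem 8.** *There is $\tau_0>0$ with the following property. For each $\tau\in[0,\tau_0]$, there exist a positive density $f\in C^\infty$ and a non-constant $m\in C^\infty$ such that S-LLR with kernel $K_{t,\tau}$ satisfies*

$$\mathrm{MISE}=\begin{cases}O_p(n^{-4/5})&\text{if }\tau=0\text{ and }t=n^{-1/5},\\ O_p(n^{-8/9})&\text{if }\tau>0\text{ and }t=n^{-2/9}.\end{cases}$$

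Appendix C gives the proof. It establishes existence and does not give $f$ and $m$ in closed form. For each design, such functions $m$ lie in a finite-dimensional space, so the theorem is not an improvement of a minimax rate.

## 6 Numerical comparison

We compare $h_*$ with the parameter $\tilde h$ of [13, Theorem 5] under the uniform design. Put $p=\|m''\|^2/(4\|m'\|^2)$. Then $h_*/\tilde h=p^{1/3}$. By Theorem 6, the ratio of the MISE at $\tilde h$ to that at $h_*$ tends in probability to $(p^{-2/3}+2p^{1/3})/3$.

Table 1 evaluates these limits; no simulation is involved. Its first row is the model used in [13]. For $m=\cos j\theta$ the loss is unbounded in $j$.

Table 1: Asymptotic cost of tuning the WC kernel by (1).

| $m(\theta)$ | $h_*/\tilde h$ | MISE ratio |
|---|---|---|
| $2+3\cos\theta+2\sin3\theta$ | 1.23 | 1.04 |
| $\cos\theta$ | 0.63 | 1.26 |
| $\cos5\theta$ | 1.84 | 1.33 |
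| $\cos10\theta$ | 2.92 | 1.99 |

## 7 Conclusion

Under Definition 1 and (3), the conditional MISE of S-LLR has a deterministic equivalent that requires neither light kernel tails nor smoothness of $m$ and $v$. The bias separates exactly when the ratios $(1-\gamma_{j,n})/(1-\gamma_{1,n})$ converge, and the familiar second derivative corresponds to the single case $\mu=\delta_0$. The WC kernel has the uniform measure as its limit, so its leading bias involves $m$ and $f$ on the whole circle. All our MISE statements are conditional on the design.

## Appendix A

This appendix proves Theorems 1 and 2. Put $r_n=R_n/n$. For fixed $\theta$, let $u_i=\Theta_i-\theta$, reduced to $[-\pi,\pi)$, and

$$x_i=\sin u_i,\qquad k_i=K_n(u_i)/n\le Cr_n,\qquad \hat s_j=\sum_ik_ix_i^j,\qquad \hat a=\hat s_1/\hat s_2,$$

$$\hat d=\min_a\sum_ik_i(1-ax_i)^2=\hat s_0-\hat a^2\hat s_2 .$$

When $\hat s_2>0$ and $\hat d>0$, we have $\hat m(\theta)=\sum w_iY_i$ with $w_i=k_i(1-\hat ax_i)/\hat d$.

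For general tails, $\hat s_2/s_2$ need not tend to one. We avoid this ratio by conditioning on $\mathcal G=\sigma(|u_1|,\dots,|u_n|)$, a classical device for self-normalized sums [6]. The circular distance between $\theta+u$ and $\theta-u$ is at most $\pi|\sin u|$, so

$$|f(\theta+u)-f(\theta-u)|\le C|\sin u|. \tag{6}$$

Given $\mathcal G$, the $k_i$ and $\hat s_2$ are fixed. The signs of the $u_i$ are then independent, with means bounded in absolute value by $C|x_i|$. Splitting $\hat s_1$ into its conditional mean and the rest gives

$$\hat a=\bar a+Z\hat s_2^{-1/2},\qquad|\bar a|\le C. \tag{7}$$

If $\hat s_2=0$, we set $\hat a=\bar a=Z=0$. Since $\sum k_i^2x_i^2\le Cr_n\hat s_2$, independence and Hoeffding's inequality give

$$\mathrm E[Z^2|\mathcal G]\le Cr_n,\qquad \mathrm P(|Z|>z\,|\,\mathcal G)\le2e^{-cz^2/r_n}. \tag{8}$$

For any $g\ge0$, bound $g(u_i)$ by the $\mathcal G$-measurable variable $g(u_i)+g(-u_i)$. Then (8) yields

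$$\mathrm E\Big[Z^2\sum_ik_ig(u_i)\Big]\le Cr_n\int K_ng. \tag{9}$$

**Lemma 3.** *If $r_n\to0$, then for each $\theta$ we have $\mathrm P(\hat s_2>0)\to1$, and $\hat s_0$ and $\hat d$ tend to $f(\theta)$ in probability. Under (3), $\mathrm P(\inf_\theta\hat s_2>0)\to1$ and $\sup_\theta(|\hat s_0-f|+|\hat d-f|)=o_p(1)$.*

*Proof.* Consider the three sums $\hat s_0$, $\hat s_2$ and $\sum k_i1_{\{|x_i|\ge1/n\}}$. Their terms are independent and lie in $[0,Cr_n]$. Their means tend uniformly to $f(\theta)$, $0$ and $f(\theta)$. For the last sum, this holds because $\{|\sin u|<1/n\}$ has $K_n$-mass $O(r_n)$.

Fix a small $z>0$. By Bernstein's inequality, (7) and (8), for large $n$ we have

$$|\hat s_0-f(\theta)|\le z,\qquad cn^{-2}\le\hat s_2\le z,\qquad \hat s_1^2/\hat s_2\le Cz, \tag{10}$$

except on an event of probability at most $Ce^{-cz^2/r_n}$. This proves the pointwise claim.

Under (3), let $\delta=n^{-A-2}$. Let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K_n$ over $(u-\delta,u+\delta)$. They are symmetric, non-negative and at most $CR_n$. Moreover, $\int(K^+-K^-)$ is at most $2\delta$ times the total variation of $K_n$, and so tends to zero. The proof of (10) therefore applies to both. By a union bound, with probability tending to one, (10) holds for $K^\pm$ at all points of a grid of size $O(1/\delta)$ and mesh less than $\delta$.

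For any $\theta$, choose a grid point $\theta'$ at distance less than $\delta$. Use superscripts $\pm$ for quantities computed from $K^\pm$ at $\theta'$. Then $k_i^-\le k_i\le k_i^+$ and $|x_i-\sin(\Theta_i-\theta')|\le\delta$. Consequently,

$$\Big(\sum k_i^-x_i^2\Big)^{1/2}\ge(\hat s_2^-)^{1/2}-C\delta\ge\tfrac12(\hat s_2^-)^{1/2},\qquad\Big|\sum k_i^-x_i\Big|\le|\hat s_1^-|+C\delta .$$

In particular $\hat s_2\ge cn^{-2}$. The minimum defining $\hat d$ is increasing in each weight, so

$$\hat s_0^--Cz-Cn^2\delta^2\le\hat d\le\hat s_0\le\hat s_0^+ .$$

Since $z$ is arbitrary, the uniform claim follows. □

*Proof of Theorems 1 and 2.*

**Bias.** Let $\xi(u)=m(\theta+u)-\beta_0-\beta_1\sin u$ be the residual of the least squares fit with weight $K_n(u)f(\theta+u)$, so that $\beta_0=m(\theta)+b_n(\theta)$. Comparing with the fit $(m(\theta),0)$ gives

$$\int K_n\xi^2\le C\omega_n(\theta),\qquad\omega_n(\theta):=\int K_n(u)\{\Delta_um(\theta)\}^2du .$$

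Put $\hat\xi_j=\sum k_ix_i^j\xi(u_i)$ for $j=0,1$. Since $\sum w_i=1$ and $\sum w_ix_i=0$,

$$\mathrm{Bias}[\hat m(\theta)|\boldsymbol\Theta_n]-b_n(\theta)=(\hat\xi_0-\hat a\hat\xi_1)/\hat d .$$

The normal equations give $\mathrm E\hat\xi_j=0$, and hence $\mathrm E\hat\xi_j^2\le Cr_n\omega_n$. By (7) and the Cauchy–Schwarz inequality,

$$|\hat a\hat\xi_1|\le C|\hat\xi_1|+|Z|\Big\{\sum k_i\xi(u_i)^2\Big\}^{1/2}.$$

Using (9), we obtain

$$\mathrm E(\hat\xi_0-\hat a\hat\xi_1)^2\le Cr_n\omega_n(\theta). \tag{11}$$

For continuous $m$ we have $\omega_n(\theta)\to0$, and Lemma 3 gives the bias in Theorem 1. For $m\in L^2$, continuity of translations gives $\int\omega_n\to0$. Integrating (11) and using the uniform part of Lemma 3, we get under (3)

$$\|\mathrm{Bias}[\hat m|\boldsymbol\Theta_n]-b_n\|_f^2=o_p(r_n). \tag{12}$$

**Variance.** Put $V_0=\sum k_i^2v(\Theta_i)$ and $V_1=\hat a^2\sum k_i^2x_i^2v(\Theta_i)$. Then

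$$\big|\hat d^2\,\mathrm{Var}[\hat m(\theta)|\boldsymbol\Theta_n]-V_0\big|\le2(V_0V_1)^{1/2}+V_1. \tag{13}$$

For $T>0$, use $v\le T+v_T$ with $v_T=(v-T)_+$. By (7), $\hat a^2k_ix_i^2\le Cr_n+2Z^2$, so

$$V_1\le CTr_n\hat a^2\hat s_2+(Cr_n+2Z^2)\sum k_iv_T(\Theta_i).$$

Since $\mathrm E\hat s_2\le C\lambda_n$, (7)–(9) give

$$\mathrm EV_1\le Cr_n\{T(\lambda_n+r_n)+K_n*v_T(\theta)\}.$$

For bounded $v$ this shows $V_1=o_p(r_n)$. For $v\in L^1$, integrate and let $n\to\infty$ and then $T\to\infty$. This shows $\int V_1d\theta=o_p(r_n)$.

By (b), the probability densities $K_n^2/R_n\le CK_n$ concentrate at zero. For continuous $v$, the mean of $V_0/r_n$ therefore tends to $v(\theta)f(\theta)$, and its variance is $O(r_n)$. With (13) and Lemma 3, this gives the variance in Theorem 1. For $v\in L^1$, the law of large numbers gives

$$\frac1{r_n}\int\frac{V_0}{f}\,d\theta=\frac1n\sum_iv(\Theta_i)\int\frac{K_n(\Theta_i-\theta)^2}{R_nf(\theta)}\,d\theta=\frac{1+o(1)}n\sum_i\frac{v(\Theta_i)}{f(\Theta_i)}\xrightarrow{p}V .$$

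Under (3), the weighted integrated variance is thus $r_n\{V+o_p(1)\}$, by (13) and Lemma 3. Together with (12), this proves Theorem 2.

**Normality.** We have $|w_i|\hat d\le k_i+k_i^{1/2}(\hat a^2\hat s_2)^{1/2}$ and $\hat a^2\hat s_2=\hat s_0-\hat d=o_p(1)$. Hence $\max_iw_i^2v(\Theta_i)/r_n=o_p(1)$, while $\sum w_i^2v(\Theta_i)/r_n\to v(\theta)/f(\theta)$ in probability. The assumption on the errors then gives Lindeberg's condition, conditionally on $\boldsymbol\Theta_n$ and in probability, for $r_n^{-1/2}\sum w_iv^{1/2}(\Theta_i)\varepsilon_i$. Its conditional characteristic function converges in probability to the stated normal one. Taking expectations and adding the bias completes the proof. □

## Appendix B

This appendix proves Theorems 3 and 4. By (6) and the symmetry of $K_n$, the function $a_n=s_1/s_2$ is uniformly bounded. Since $s_2=O(\lambda_n)$, we have $d_n:=s_0-a_ns_1\to f$ uniformly. Also,

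$$d_nb_n=q_0-a_nq_1=f\,(K_n*m-m)+e_n, \tag{14}$$

where

$$e_n(\theta)=\int K_n(u)\Delta_um(\theta)\{\Delta_uf(\theta)-a_n(\theta)\sin u\,f(\theta+u)\}du .$$

The square of the expression in braces is at most $C(1-\cos u)$, so $e_n^2\le C\lambda_n\omega_n$. Let $\Psi_nm=(m-K_n*m)/\lambda_n$, which has symbol $\psi_{j,n}\le j^2$. Since $\int\omega_n=2\lambda_n\int m\,\Psi_nm$, we obtain, for large $n$,

$$\|e_n/\lambda_n\|^2\le C\|m\|\,\|\Psi_nm\|,\qquad\|b_n/\lambda_n\|\le C(\|m\|+\|\Psi_nm\|). \tag{15}$$

*Proof of Theorem 3.* For $j\ge1$, the function $(1-\cos ju)/(1-\cos u)$ is an even trigonometric polynomial of exact degree $j-1$. These functions span a dense subspace of the even continuous functions. Hence ii) and iii) are equivalent. Weak compactness gives the claim about subsequences.

Assume iii), and let $m\in C^2$. Write $\Delta_um\,f(\theta+u)=f(\theta)\Delta_um+\Delta_um\,\Delta_uf$. Taylor's formula shows that the four integrands defining $S_1,S_2,Q_0,Q_1$ are jointly continuous in $(\theta,u)$. Their integrals against $\mu_n$ are $s_1,s_2,q_0,q_1$ divided by $\lambda_n$, so these converge uniformly to $S_1,S_2,Q_0,Q_1$.

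If $\mu\ne\delta_\pi$, then $a_n\to S_1/S_2$ uniformly. If $\mu=\delta_\pi$, then $Q_1=0$ and $a_n$ is bounded. In both cases (14) gives $b_n/\lambda_n\to B_\mu m$ uniformly.

Under the uniform design, $m=\cos j\theta$ has $b_n=-\lambda_n\psi_{j,n}\cos j\theta$. The case $j=1$ shows that the limits are not all zero, so i) holds. Conversely, under i), the same case shows that $\lambda_n/c_n$ converges. Its limit is positive, because otherwise (15) would make all limits zero. The other values of $j$ then give ii).

To realize a given $\mu$, take smooth symmetric densities $p_n$ that vanish near zero and converge weakly to $\mu$. Choose $\ell_n>0$ so small that $\ell_np_n/(1-\cos u)\le1/(2\pi n)$. Add to this function the multiple of a VM kernel that makes the total mass one, with $1/\kappa=o(\ell_n)$. The result satisfies Definition 1, with $\lambda_n\sim\ell_n$ and $\mu_n\to\mu$.

Finally, $\psi_{2,n}=2\int(1+\cos u)\mu_n(du)$ tends to 4 exactly when $\mu_n\to\delta_0$. Also $\eta_2(K_n)=\lambda_n\psi_{2,n}/2$. For $\mu=\delta_0$,

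$$(S_1,S_2,Q_0,Q_1)=(2f',\ 2f,\ m''f+2m'f',\ 2m'f),$$

so $B_\mu m=m''$. This proves sufficiency.

For necessity, let $\mu$ be any subsequential limit. Then $B_\mu m=\psi_2m''/4$ for all $m\in C^2$. Since $\int S_1d\theta=0$, there is $\theta_0$ with $S_1(\theta_0)=0$. Take $m(\theta)=\{1-\cos(\theta-\theta_0)\}^2$ and evaluate at $\theta_0$. This gives $\int(1-\cos u)f(\theta_0+u)\mu(du)=0$, so $\mu=\delta_0$. □

*Proof of Theorem 4.* If $m\notin\mathcal D_\mu$, Fatou's lemma gives $\|\Psi_nm\|\to\infty$. Then (15) shows $\|e_n\|=o(\|K_n*m-m\|)$, and (14) gives i).

For trigonometric polynomials, pass to the limit in (14) and (15) to obtain

$$\|B_\mu m+\Psi m\|^2\le C_0\|m\|\,\|\Psi m\|, \tag{16}$$

where $C_0$ depends only on $f$. By density, $B_\mu$ and (16) extend to $\mathcal D_\mu$. By (15), the linear maps $m\mapsto b_n/\lambda_n$ are uniformly bounded on $\mathcal H^2$. They are uniformly bounded on $\mathcal D_\mu$ when $\psi_{j,n}\le C(1+\psi_j)$. They converge on trigonometric polynomials, which proves ii).

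If $B_\mu m=0$, then (16) gives $\|\Psi m\|\le C_0\|m\|$. Such an $m$ must vanish if its Fourier coefficients vanish on $\{j:\psi_j\le C_0\}$. This set is finite, which proves iii). □

## Appendix C

This appendix proves Theorem 8. We show that the bias operator has a different orientation for a concentrated design than for the uniform design. It must then be singular for some design in between.

*Proof.* **Step 1: reduction.** By Lemma 1, the coefficients of $K_{t,\tau}$ are $1-t(|j|+\tau j^2)+O(t^2j^4)$, uniformly in $j$. Put $\Lambda_\tau=\Lambda-\tau\partial^2$ and $H_\tau=H-2\tau\partial$. For smooth $f$ and $m$, and $g=mf$, Fourier expansion gives

$$(q_0,\,q_1,\,s_1,\,s_2)=t\,(m\Lambda_\tau f-\Lambda_\tau g,\ \ mH_\tau f-H_\tau g,\ \ -H_\tau f,\ \ D+2\tau f)+O(t^2)$$

uniformly in $\theta$. Therefore $b_n=-tL_{f,\tau}g/f+O(t^2)$, where

$$L_{f,\tau}=\Lambda_\tau+PH_\tau-W,\qquad P=\frac{H_\tau f}{D+2\tau f},\qquad W=\frac{\Lambda_\tau f+PH_\tau f}{f}. \tag{17}$$

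For $\tau=0$ we have $R_n\asymp t^{-1}$. For $\tau>0$, the supremum and total variation of $K_{t,\tau}$ are at most those of its VM factor. With (2), this gives $R_n\asymp\sup K_{t,\tau}\asymp t^{-1/2}$. Thus Definition 1 and (3) hold for the stated choices of $t$.

If $L_{f,\tau}g=0$, Theorem 2 gives $\mathrm{MISE}=O_p(t^4+R_n/n)$, which is the claim. So it suffices to find a smooth positive even $f$ and a smooth odd $g\ne0$ with $L_{f,\tau}g=0$. The operator (17) is unchanged when $f$ is multiplied by a constant, so we need not normalize $f$.

**Step 2: the index.** Let $X$ be the space of real odd functions in $\mathcal H^{1/2}$, with squared norm $\langle g,\Lambda g\rangle$. Then $\Lambda:X\to X^*$ is an isometry, and $X$ embeds compactly in $L^6$. Hence, for odd $P\in L^\infty$ and even $W\in L^{3/2}$, the operator $PH-W:X\to X^*$ is compact, with

$$\|PH-W\|\le C(\|P\|_{L^\infty}+\|W\|_{L^{3/2}}). \tag{18}$$

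We use the Leray–Schauder index [3, §8]. Let $F$ be a compact linear operator on a real Banach space, with $I+F$ invertible. The index of $I+F$ is $(-1)^\beta$, where $\beta$ is the total algebraic multiplicity of its negative eigenvalues. The index is constant along norm-continuous paths of such invertible operators.

**Step 3: a design on a short arc.** For small $\epsilon>0$, put $y=\tan(\theta/2)/\epsilon$, so that $y'=(1+\epsilon^2y^2)/(2\epsilon)$. Let $J$ be the arc $\{|y|<1\}$, and let $f_0=(1-y^2)_+^{1/2}$.

Write $[\phi]=\frac2\pi\int_{-1}^1\phi(z)\sqrt{1-z^2}\,dz$. Let $T_k$ and $U_k$ be the Chebyshev polynomials, with $U_{-1}=0$. We use the classical identities [11]

$$[U_kU_l]=\delta_{kl},\qquad T_{k+1}=yU_k-U_{k-1},\qquad 2yU_{k-1}=U_k+U_{k-2},$$

$$\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-z^2}\,U_k(z)}{y-z}\,dz=T_{k+1}(y)\qquad(|y|<1).$$

With $z=\tan(\vartheta/2)/\epsilon$, the kernel of $H$ is

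$$\frac1{2\pi}\cot\frac{\theta-\vartheta}2\,d\vartheta=\frac1\pi\Big(\frac1{y-z}+\frac{\epsilon^2z}{1+\epsilon^2z^2}\Big)dz .$$

The functions $g_k=f_0U_k(y)$ have derivatives in $L^{3/2}$, and on $J$ they satisfy

$$Hg_k=T_{k+1}(y)+c_k,\qquad\Lambda g_k=(k+1)y'U_k(y),\qquad c_k=\frac{\epsilon^2}2\Big[\frac{zU_k(z)}{1+\epsilon^2z^2}\Big].$$

In particular, $Hf_0=y$ and $\Lambda f_0=y'$ on $J$. By Bessel's inequality, $(c_k)$ differs from $(\epsilon^2\delta_{k1}/4)$ by $O(\epsilon^4)$ in $\ell^2$. Let $D_0>0$ be the function $D$ for $f_0$. The same substitution and $[z^2]=1/4$ give, uniformly on $J$,

$$2D_0y'=\Big[\frac{1+\epsilon^4y^2z^2}{(1+\epsilon^2z^2)^2}\Big]=1-\frac{\epsilon^2}2+O(\epsilon^4).$$

Let $X_0$ be the subspace of $X$ whose elements vanish outside $J$. For $g\in X_0$ we have $\langle g,\Lambda g_k\rangle=(k+1)\int_{-1}^1gU_k\,dy$. Hence the $g_k$ with odd $k$ form an orthogonal basis of $X_0$, with squared norms $\pi(k+1)/2$. Let $G_0:X^*\to X_0$ be $\Lambda^{-1}$ followed by the orthogonal projection onto $X_0$. Then $G_0(1_Jy'U_k)=g_k/(k+1)$.

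Let $P_0=Hf_0/D_0$, and on $J$ let $W_0=(y'+y^2/D_0)/f_0\in L^{3/2}(J)$. These are the coefficients (17) for $f_0$ and $\tau=0$. Put $F_0=P_0H-1_JW_0$ and $\sigma=1+\epsilon^2/2$. For odd $k$, on $J$,

$$\frac{F_0g_k}{y'}=-U_k+\frac{2y(c_k-U_{k-1})}{2D_0y'}=-(1+\sigma)U_k-\sigma U_{k-2}+\frac{\epsilon^2}4\delta_{k1}U_1+EU_k .$$

Here $E$ has operator norm $O(\epsilon^4)$ for the norm $[\phi^2]^{1/2}$, because multiplication by $y$ and the shift $U_k\mapsto U_{k-1}$ are bounded. Thus $I+G_0F_0=M+O(\epsilon^4)$ in operator norm on $X_0$, where

$$Mg_1=-\frac{\epsilon^2}8\,g_1,\qquad Mg_k=g_k-\frac{1+\sigma}{k+1}\,g_k-\frac\sigma{k-1}\,g_{k-2}\quad(k=3,5,\dots).$$

The operator $M$ is block triangular with respect to $g_1$ and its orthogonal complement. Its second diagonal block is within $(1+2\sigma)/4<4/5$ of the identity when $\epsilon$ is small. So $M$ has exactly one negative eigenvalue, which is simple, and $\|M^{-1}\|=O(\epsilon^{-2})$.

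Fix $\epsilon$ small enough. Then $I+G_0F_0$ is invertible with index $-1$ on $X_0$. The same holds on $X$, since $G_0F_0$ maps $X$ into $X_0$.

**Step 4: a positive design.** For $f=f_0+\delta$ and $\tau=0$, the coefficients (17) are

$$P_\delta=\frac{Hf_0}{D_0+\delta},\qquad W_\delta=\frac{\Lambda f_0+(Hf_0)^2/(D_0+\delta)}{f_0+\delta}.$$

Write $L_{f_0+\delta,0}=\Lambda+N_\delta+F_\delta$, with $N_\delta=-1_{J^c}W_\delta$ and $F_\delta=P_\delta H-1_JW_\delta$. By (18) and dominated convergence, $F_\delta\to F_0$ in norm as $\delta\to0$. Since $H$ is bounded on $L^{3/2}$, we also have $N_\delta\in L^{3/2}$.

For $\theta$ outside the closure of $J$, the numbers $-\Lambda f_0$, $-Hf_0$ and $D_0$ are the integrals of $1$, $\sin u$ and $\sin^2u$ against $f_0(\theta+u)du/\{2\pi(1-\cos u)\}$. The strict Cauchy–Schwarz inequality therefore gives

$$N_\delta\ge w/\delta,\qquad w:=-\Lambda f_0-(Hf_0)^2/D_0>0\quad\text{almost everywhere on }J^c. \tag{19}$$

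Hence $G_\delta=(\Lambda+N_\delta)^{-1}:X^*\to X$ exists and has norm at most one.

We claim that $G_\delta\to G_0$ strongly. For $\phi\in X^*$ and $\chi_\delta=G_\delta\phi$,

$$\|\chi_\delta\|_X^2+\int N_\delta\chi_\delta^2=\langle\phi,\chi_\delta\rangle .$$

By (19), the compact embedding and Fatou's lemma, any weak limit point $\chi$ lies in $X_0$. Testing the equation for $\chi_\delta$ against elements of $X_0$ shows that $\chi=G_0\phi$. The displayed identity gives $\limsup\|\chi_\delta\|_X^2\le\langle\phi,\chi\rangle=\|\chi\|_X^2$, which proves the claim.

Since $F_0$ is compact, $G_\delta L_{f_0+\delta,0}=I+G_\delta F_\delta$ tends to $I+G_0F_0$ in norm. Fix $\delta$ so small that this operator is invertible with index $-1$. The path $(\Lambda+sN_\delta)^{-1}L_{f_0+\delta,0}$, $0\le s\le1$, consists of invertible compact perturbations of $I$. So $\Lambda^{-1}L_{f_0+\delta,0}$ also has index $-1$.

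**Step 5: a smooth design, and $\tau>0$.** Convolve $f_0+\delta$ with smooth even mollifiers. The resulting functions and their Hilbert transforms converge uniformly, and their derivatives converge in $L^{3/2}$. By (18), there is a smooth positive even $f_1$ such that $\Lambda^{-1}L_{f_1,0}$ is invertible with index $-1$.

For this $f_1$, the coefficients $P$ and $W$ depend continuously on $\tau$ in $C^\infty$, and

$$\Lambda_\tau^{-1}L_{f_1,\tau}=I+\Lambda_\tau^{-1}(PH-W)-2\tau\Lambda_\tau^{-1}P\partial .$$

The last two terms are compact on $X$. We have $\|\Lambda_\tau^{-1}-\Lambda^{-1}\|_{X\to X}\le\tau$. The last term has norm $O(\tau)$, since $P\partial:X\to X^*$ is bounded and $\|\Lambda_\tau^{-1}\|_{X^*\to X}\le1$. Hence there is $\tau_0>0$ such that the operator is invertible with index $-1$ for all $\tau\in[0,\tau_0]$.

**Step 6: a singular design.** Fix such a $\tau$, and put $f^{(s)}=1-s+sf_1$ for $0\le s\le1$. The path $\Lambda_\tau^{-1}L_{f^{(s)},\tau}$ is norm-continuous. It starts at $I$, which has index $1$, and ends at an operator of index $-1$. Some operator on the path is therefore not invertible.

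By the Fredholm alternative, $L_{f^{(s)},\tau}g=0$ for some $s$ and some non-zero $g\in X$. The equation $\Lambda_\tau g=Wg-PH_\tau g$ raises the Sobolev order of $g$ by one each time it is applied, so $g$ is smooth. The function $m=g/f^{(s)}$ is smooth, odd and non-zero, and hence non-constant. By Step 1, the theorem follows. □
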